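\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{op}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tr}{^{\intercal}}

\title{Exponential Lower Bounds for Every Shadow of a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The shadow simplex method walks along the boundary of a two-dimensional projection, or shadow, of the feasible region. Black showed that a starting vertex and an objective can force this walk to be exponentially long for every admissible projection. He asked whether there are polytopes all of whose shadows are exponentially large. Black and Xue recently obtained this for the shadows that have one prescribed linear function as a coordinate, using quadratically many facets. We remove the restriction on the projection and use only linearly many facets: there are simple $n$-dimensional polytopes with $O(n)$ facets for which every shadow has at least $2^n$ vertices. The same polytopes have an objective for which every coherent monotone path has length at least $2^n$. In each fixed dimension $n$, we also construct polytopes with at most $m$ facets for which every shadow has $\Omega(m^{\lfloor n/2\rfloor})$ vertices, matching the Upper Bound Theorem.
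\end{abstract}

\maketitle

\section{Introduction}

No version of the simplex method is known to solve every linear program in polynomially many steps, and much of what can be proved in its favor concerns one family of pivot rules. A \textbf{shadow} of an $n$-dimensional polytope $P\subseteq\R^n$ is its image under a linear map $\R^n\to\R^2$ of rank two. A \textbf{shadow pivot rule}, which goes back to Gass and Saaty \cite{GassSaaty}, selects a shadow and follows the edges of $P$ lying over its boundary. Such rules underlie the average case analysis of Borgwardt \cite{Borgwardt}, the smoothed analysis of Spielman and Teng \cite{SpielmanTeng}, and bounds for well conditioned polyhedra \cite{DadushHahnle} and $0/1$-polytopes \cite{ZeroOne}. These arguments succeed by finding a small shadow. It is therefore natural to ask whether a polytope with few facets must have a small shadow at all.

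Polytopes with one exponentially large shadow have been known since the work of Murty \cite{Murty} and Goldfarb \cite{Goldfarb}. Black \cite{Black} obtained a lower bound that lets the algorithm choose its projection. He constructed a simple $n$-polytope with $3n$ facets, a starting vertex, and an objective for which every shadow path is exponentially long. With $4n$ facets, he forced every shadow whose boundary contains two prescribed vertices to be exponentially large. He then asked whether one prescribed vertex suffices, and finally whether every shadow can be exponentially large \cite[Open Problems 3.6 and 3.7]{Black}.

The strongest subsequent result that we know of is due to Black and Xue \cite[Theorem 1.1]{BlackXue}. It concerns the \textbf{coherent $\bc$-monotone paths} of Billera and Sturmfels \cite{FiberPoly}, which are the shadow paths from the minimizer of an objective $\bc$ to its maximizer. Black and Xue construct an $n$-polytope with $m=2n^2-n+1$ facets and an objective $\bc$ for which all these paths have length at least $2^{n-2}-1$. This is a bound of the form $2^{\Omega(\sqrt m)}$, and it applies to the shadows having $\bc\tr\bx$ as a coordinate. Our main result is a bound of the form $2^{\Omega(m)}$ for all shadows.

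\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for each $n\geq 3$, some $n$-dimensional simple polytope $P$ with at most $Cn$ facets has both of the following properties.
\begin{enumerate}
\item[(i)] Every shadow of $P$ has at least $2^n$ vertices.
\item[(ii)] There is an objective $\bc$, nonconstant on each edge of $P$, for which every coherent $\bc$-monotone path has length at least $2^n$.
\end{enumerate}
\end{theorem}

Part (i) answers \cite[Open Problem 3.7]{Black}. It makes no genericity assumption on the projection. By polarity, it also gives simplicial polytopes with $O(n)$ vertices for which every planar section through the origin has at least $2^n$ edges. Part (ii) lowers the number of facets in the theorem of Black and Xue from quadratic to linear. Starting the simplex method at the $\bc$-minimizer recovers \cite[Theorem 1.1]{Black}, although our constant $C$ is much larger than $3$.

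For the simplex method, the new feature of part (i) is that the difficulty belongs to the feasible region alone. Take \emph{any} objective that is nonconstant on the edges of $P$. The coherent paths selected by generic auxiliary vectors $\bw$ and $-\bw$ together go once around a shadow. Hence, for every centrally symmetric density on $\bw$, the expected length of the shadow path from the minimizer to the maximizer is at least $2^{n-1}$. This remains true after any affine change of coordinates.

By McMullen's Upper Bound Theorem \cite{McMullen}, an $n$-polytope with $m$ facets has at most $2\binom{m}{\lfloor n/2\rfloor}=(O(m/n))^{\lfloor n/2\rfloor}$ vertices, so Theorem \ref{thm:main} is optimal up to the constant in the exponent. Amenta and Ziegler \cite{AmentaZiegler} showed that in fixed dimension the \emph{largest} shadow can have $\Theta(m^{\lfloor n/2\rfloor})$ vertices. We prove the same for the \emph{smallest} shadow.

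\begin{theorem}\label{thm:sharp}
In each of the following cases, there is an $n$-dimensional simple polytope with at most $m$ facets for which every shadow has at least $L$ vertices.
\begin{enumerate}
\item[(i)] The dimension $n\geq3$ is fixed, $m$ is sufficiently large, and $L=\gamma_n m^{\lfloor n/2\rfloor}$, where $\gamma_n>0$ depends only on $n$.
\item[(ii)] We have $0<\varepsilon<1/2$, $n\geq C_\varepsilon$, $m\geq C_\varepsilon n$, and $L=(m/(C_\varepsilon n))^{(1/2-\varepsilon)n}$, where $C_\varepsilon$ depends only on $\varepsilon$.
\end{enumerate}
\end{theorem}

The case $n=3$ of part (i) is known in polar form: Birkemeyer, Brose, Brandenburg, and Pr\"un \cite[Section 6]{Slices} construct $3$-polytopes all of whose central sections have linearly many vertices.

The constructions in \cite{Black,BlackXue} start from a polytope with one large shadow and then truncate it or glue copies of it. We instead deform the facets of a projective image of a cube, a few at a time. Deforming a cube to multiply the length of a path is the classical idea of Klee and Minty \cite{KleeMinty}, developed for shadows in \cite{Goldfarb,AmentaZiegler}. Treating tight inequalities as the gates of a circuit is familiar from the P-hardness of linear programming \cite{DLR}, and the stability of a long shadow path under perturbation is also central in \cite{Black}. What we add is a way to make the multiplication succeed for all projections at once.

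\section{Background}\label{sec:background}

We use standard facts about polytopes, normal fans, zonotopes, and projective transformations, as found in \cite{Ziegler}. In particular, the normal fan of a Minkowski sum is the common refinement of the normal fans of its summands. Let $\bc$ be nonconstant on each edge of $P$, and let $\bw$ be linearly independent of $\bc$. If the faces maximizing $\bw+\lambda\bc$ for $\lambda\in\R$ are all vertices or edges, they form a coherent $\bc$-monotone path. Its length is the number of upper edges of the image of $P$ under $\bx\mapsto(\bc\tr\bx,\bw\tr\bx)$.

Write $\one$ for the all-ones vector, and put
\[
D(\bx)=1+\one\tr\bx,\qquad H=\{\bx\in\R^n:D(\bx)>0\},\qquad T(\bx)=\bx/D(\bx).
\]
We will build an $n$-dimensional polytope $K\subseteq H$ and take $P=T(K)$. Since $T$ is a projective transformation, $P$ is a polytope with the same face lattice as $K$.

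The following notion handles shadows and coherent paths together. A \textbf{view} is a pair $(\rho,J)$, where $\rho$ is a $2\times n$ matrix with orthonormal rows and one of the following holds:
\begin{itemize}
\item $J$ is the unit circle $S^1\subseteq\R^2$;
\item $J$ is the closed upper half of $S^1$, and the first row of $\rho$ is $\one\tr/\sqrt n$.
\end{itemize}
The views form a compact space, the disjoint union of these two families. Every shadow of $P$ is linearly isomorphic to $\rho P$ for some view with $J=S^1$. An \textbf{arc} of a view is a closed circular arc in $J$ with two distinct endpoints.

Given $K$ and a view, let $\pi=\rho\circ T$, let $Q$ be the polygon $\pi(K)$, and let $h(\theta)=\max_{\bq\in Q}\theta\tr\bq$ for $\theta\in S^1$. The affine function
\[
f_\theta(\bx)=h(\theta)D(\bx)-\theta\tr\rho\bx=D(\bx)\bigl(h(\theta)-\theta\tr\pi(\bx)\bigr)
\]
is nonnegative on $K$. Its zero set in $K$ is a nonempty face $F(\theta)$, the preimage of the $\theta$-maximal face of $Q$. This face may have large dimension. As $\theta$ moves along an arc $I$, the face $F(\theta)$ changes only at edge normals of $Q$. It runs through a finite sequence of faces in which, of any two consecutive members, one contains the other. In particular, $F(I)=\bigcup_{\theta\in I}F(\theta)$ is connected.

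We count edges of $Q$ by counting oscillations of a function. An arc is a \textbf{swing} of a continuous function $s:\R^n\to\R$ if its endpoints can be named $\theta_0,\theta_1$ so that
\[
s<1/4\ \text{ on all of }F(\theta_0),\qquad s>3/4\ \text{ on all of }F(\theta_1).
\]
These two faces are disjoint, so every swing contains an edge normal of $Q$. Thus $N$ pairwise disjoint swings give $N$ distinct edges with normals in $J$.

Finally, we explain the role of $T$. If $\one\tr\bv\neq0$, then $\pi$ sends all lines parallel to $\bv$ into lines through the \textbf{vanishing point} $\bq_\bv=\rho\bv/\one\tr\bv$. The derivative of $f_\theta$ along $\bv$ is
\[
(\one\tr\bv)\bigl(h(\theta)-\theta\tr\bq_\bv\bigr).
\]
We call $\theta$ \textbf{clear} for $\bv$ if this derivative is nonzero, that is, if the supporting line of $Q$ with outer normal $\theta$ misses $\bq_\bv$. An arc is clear for $\bv$ if all its points are. A linear projection of $K$ could send $\bv$ to zero, and then every objective in the plane would be constant along $\bv$. With $T$ in place, a view can only choose where to put the point $\bq_\bv$.

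\section{Oscillation in Every Shadow}\label{sec:oscillation}

We first outline the proof. Suppose that a concave function $s$ has many disjoint swings, and that $x_r$ appears only in the inequalities $0\leq x_r\leq1$. Replace them by $\delta\varphi(s)\leq x_r\leq1-\delta\varphi(s)$, where $\varphi$ is convex, nonincreasing, and piecewise linear. Over a swing that is clear for $\be_r$, one of the new inequalities is always tight. The boundary of the shadow must then pass through the linear pieces of $\varphi$ one by one, so a single swing of $s$ yields many swings of a new function. A point lies on at most two edge lines of a polygon, and for this reason a view can spoil this step on at most two swings. Each step therefore multiplies the number of swings and subtracts only a constant.

The remaining difficulty is to start the process, since a view may keep most coordinates constant over the boundary of its shadow. In this section we pass through the coordinates once and allow the process to start at any of them. The result is one function that has many swings in every view. In Section \ref{sec:large}, a second pass makes their number exponential.

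A \textbf{system} is a finite list of affine functions $\ell$, all positive at some common point, such that the inequalities $\ell\geq0$ define a polytope $K\subseteq H$. All these functions are then positive on the interior of $K$. An affine function \textbf{involves} $x_j$ if its coefficient of $x_j$ is nonzero. For a given view, a sublist $G$ of the system \textbf{binds} at $\theta$ if there is a point $\by$, called a witness, such that $f_\theta(\by)<0$ and all functions outside $G$ are positive at $\by$. It suffices to find such a point with those functions nonnegative, since it can be moved slightly toward an interior point of $K$. We say that $G$ binds on an arc if it binds at each point of the arc.

\begin{lem}\label{lem:two}
Fix a system, a view, and a vector $\bv$ with $\one\tr\bv\neq0$.
\begin{enumerate}
\item[(a)] If $G$ binds at $\theta$, then $\min_{\ell\in G}\ell=0$ on $F(\theta)$.
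\item[(b)] If $\theta$ is clear for $\bv$ and all functions outside $G$ are constant along $\bv$, then $G$ binds at $\theta$.
\item[(c)] In any family of pairwise disjoint swings, all but at most two are clear for $\bv$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bx\in F(\theta)$. If every member of $G$ were positive at $\bx$, a short step from $\bx$ toward a witness would stay in $K$ and make $f_\theta$ negative. This proves (a). For (b), one of the points $\bx\pm\bv$ has $f_\theta<0$, and the functions outside $G$ are nonnegative there.

For (c), let $B\subseteq S^1$ be the set of directions that are not clear for $\bv$. If $\bq_\bv\notin Q$, then $B$ consists of the normals of the two supporting lines through $\bq_\bv$. If $\bq_\bv\in Q$ is not a vertex, then $B$ has at most one point. If $\bq_\bv$ is a vertex, then $B$ is a closed circular arc, and the faces $F(\theta)$ with $\theta\in B$ all contain the nonempty set $K\cap\pi^{-1}(\bq_\bv)$. No swing is contained in this arc, so a swing that meets it contains one of its two endpoints. In each case, at most two disjoint swings meet $B$.
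\end{proof}

Our basic operation is the following. Let $G$ be a nonempty sublist of a system, and put $\sigma=\min_{\ell\in G}\ell$. Let $\psi\geq0$ be the maximum of finitely many affine functions, called its \textbf{pieces}. To \textbf{bend} $G$ along $\psi$ with parameter $\delta>0$ is to replace $G$ by the list of all $\ell-\delta p$, where $\ell\in G$ and $p$ is a piece of $\psi$. The resulting polytope is
\[
K_\delta=\{\bx\in K:\sigma(\bx)\geq\delta\psi(\bx)\}.
\]
At any fixed interior point of $K$, all the new functions are positive once $\delta$ is small. Hence the new list is a system for small $\delta$, and $K_\delta\to K$ in the Hausdorff metric as $\delta\to0$. By Lemma \ref{lem:two}(a), the faces of $K_\delta$ satisfy
\begin{equation}\label{eq:tight}
\sigma=\delta\psi\ \text{ on }F(\theta)\quad\text{whenever the bent list binds at }\theta.
\end{equation}

The next lemma lets us choose one $\delta$ for all views. It concerns conditions of three kinds:
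\begin{enumerate}
\item[(C1)] a given continuous function is positive on $F(\theta)$, for a given $\theta$;
\item[(C2)] a given direction or arc is clear for a given vector;
\item[(C3)] a given sublist binds on a given arc.
\end{enumerate}

\begin{lem}\label{lem:stable}
Assign to each view a finite set of conditions that it satisfies with respect to $K$.
\begin{enumerate}
\item[(a)] Suppose all the conditions are of kinds \textup{(C1)} and \textup{(C2)}. If a polytope $K'$ is close enough to $K$, then every view satisfies, with respect to $K'$, all the conditions assigned to some view with the same $J$.
\item[(b)] If $K'=K_\delta$ is obtained by bending $G$ with sufficiently small $\delta$, the same holds when conditions \textup{(C3)} are also allowed, provided that each sublist they mention is equal to $G$ or disjoint from $G$. A condition on $G$ is then read as a condition on the bent list.
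\end{enumerate}
\end{lem}

\begin{proof}
Let $K_i\to K$ and $\rho_i\to\rho$. The corresponding support functions converge uniformly to $h$, and every accumulation point of a sequence $\bx_i\in F_i(\theta)$ lies in $F(\theta)$. So a condition (C1) or (C2) that holds for $(K,\rho)$ holds for $(K_i,\rho_i)$ when $i$ is large.

For a condition (C3) on an arc $I$, compactness of $I$ gives a finite set $Y$ of witnesses with $\max_{\theta\in I}\min_{\by\in Y}f_\theta(\by)<0$. This inequality persists by uniform convergence. The functions outside the sublist in question remain positive on $Y$ after bending with small $\delta$.

Thus every view has a neighborhood on which its conditions hold for all $K'$ sufficiently close to $K$, or for all sufficiently small $\delta$. Finitely many of these neighborhoods cover the space of views.
\end{proof}

For example, if every view has $N$ disjoint swings of $s$ that are clear for $\bv$, then this remains true for all polytopes close to $K$.

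We now describe the multiplication step. A \textbf{signal} is the minimum $s$ of a finite list of affine functions, again called its pieces, and $|s|$ denotes their number. Write $t_+=\max(t,0)$. For an integer $M\geq1$, define
\[
\varphi_M(t)=2\sum_{i=0}^{8M}(i-4Mt)_+,\qquad
\omega_M(t)=\begin{cases}\operatorname{dist}(4Mt,2\mathbb Z)&\text{if }0\leq t\leq2,\\0&\text{otherwise.}\end{cases}
\]
In the variable $4Mt$, the slope of $\varphi_M$ increases by $2$ at each of $0,1,\dots,8M$. The slope of $\omega_M$ changes only at these points, and by at most $2$ in absolute value. Both functions vanish for $t\geq2$. It follows that $\varphi_M$ and $\varphi_M-\omega_M$ are nonnegative, convex, and nonincreasing, with at most $8M+2$ linear pieces. Composing either with a signal $s$ gives a maximum of at most $(8M+2)|s|$ affine functions.

\begin{lem}\label{lem:multiply}
Let $s$ be a signal, bend $G$ along $\varphi_M(s)$ to obtain a system for $K_\delta$, and set
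\[
u=\sigma/\delta-(\varphi_M-\omega_M)(s).
\]
Then $u$ is a signal with $|u|\leq(8M+2)|G||s|$, and $u\geq0$ on $K_\delta$.

Fix a view of $K_\delta$ and an arc $I$ on which the bent list binds. Suppose that, for $\alpha=1/4$ or $\alpha=3/2$, the signal $s$ takes both a value below $\alpha$ and a value above $\alpha+1/2$ on $F(I)$. Then $I$ contains $M$ pairwise disjoint arcs, each having $u=0$ on the face at one endpoint and $u=1$ on the face at the other. In particular, these arcs are swings of $u$.
\end{lem}

\begin{proof}
The bound on $|u|$ follows from the preceding paragraph. On $K_\delta$ we have $u\geq\omega_M(s)\geq0$. By \eqref{eq:tight}, we have $\sigma=\delta\varphi_M(s)$ and $u=\omega_M(s)$ on $F(I)$.

Let $\kappa$ be a breakpoint of $\varphi_M$, and let $\theta\in I$. We claim that $s\leq\kappa$ on all of $F(\theta)$ or $s\geq\kappa$ on all of $F(\theta)$. Otherwise, choose $\bx,\by\in F(\theta)$ with $s(\bx)<\kappa<s(\by)$, and let $\bz\in F(\theta)$ be their midpoint. Since $\sigma$ and $s$ are concave and $\varphi_M$ is nonincreasing,
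\[
\varphi_M(s(\bz))=\frac{\sigma(\bz)}\delta\geq\frac{\varphi_M(s(\bx))+\varphi_M(s(\by))}2>\varphi_M\Bigl(\frac{s(\bx)+s(\by)}2\Bigr)\geq\varphi_M(s(\bz)),
\]
a contradiction.

Now move within $I$ from a face containing a point with $s<\kappa$ to a face containing a point with $s>\kappa$. By the claim, we meet two consecutive faces with $s\leq\kappa$ on one and $s\geq\kappa$ on the other. One contains the other, so $s$ is identically $\kappa$ on the smaller one.

Apply this to the breakpoints $\kappa_i=\alpha+i/(4M)$ for $i=0,\dots,2M$ in turn. Start from a face containing a point with $s<\alpha$, continue each time from the face just found, and always move toward one fixed direction whose face contains a point with $s>\alpha+1/2$. We obtain distinct directions $\theta_0,\dots,\theta_{2M}$, in order along $I$, with $s=\kappa_i$ on $F(\theta_i)$. The values $\omega_M(\kappa_i)$ alternate between $0$ and $1$. The subarcs from $\theta_{2i}$ to $\theta_{2i+1}$, for $0\leq i<M$, are as required.
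\end{proof}

Repeating this step alone would produce signals with exponentially many pieces. To prevent this, we follow it with a \textbf{copy step}, which bends another list $G'$ along $(1-u)_+$ with a parameter $\delta'$. Put $\sigma'=\min_{\ell\in G'}\ell$. By \eqref{eq:tight}, we have $\sigma'/\delta'=(1-u)_+$ on $F(\theta)$ wherever the bent list binds. Hence a swing of $u$ on which the bent list binds is a swing of $\sigma'/\delta'$, and this signal has only $|G'|$ pieces.

We next arrange for the process to start. Let $n\geq3$, and let $r_0\in\{2,3\}$ have the same parity as $n-1$. The construction is divided into \textbf{stages}, each with a \textbf{reader} $r$ and one or two \textbf{inputs}. First come the ordinary stages $r=r_0,r_0+2,\dots,n-1$, with inputs $a=r-2$ and $b=r-1$; the input $a$ is absent if $r=2$. Then comes a final stage with reader $r=n-1$ and the single input $b=n$. Every index other than $n-1$ is an input of exactly one stage, and passing repeatedly from an input to its reader always leads to $n-1$.

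Put $\sigma_j=\min(x_j,1-x_j)$, with $\sigma_a=0$ when $a$ is absent. A \textbf{trigger} for a stage is an arc $I$ with endpoints $\theta_0,\theta_1$ such that
\begin{enumerate}
\item[(T1)] $I$ is clear for $\be_r$;
\item[(T2)] $\theta_0$ is clear for $\be_b$, and $\sigma_a<1/10$ on $F(\theta_0)$;
\item[(T3)] for some input $j$, we have $x_j<1/2$ on one of $F(\theta_0),F(\theta_1)$ and $x_j>1/2$ on the other.
\end{enumerate}
These are all conditions of kinds (C1) and (C2).

\begin{lem}\label{lem:trigger}
For $K=[0,1]^n$, every view has a trigger for some stage.
\end{lem}

\begin{proof}
Write $\bq_j=\rho\be_j$ and $y_j(\theta)=h(\theta)-\theta\tr\bq_j$, so that
\[
f_\theta(\bx)=h(\theta)+\sum_{j=1}^ny_j(\theta)x_j.
\]
On $F(\theta)$, the coordinate $x_j$ is $0$ if $y_j(\theta)>0$, is $1$ if $y_j(\theta)<0$, and is unrestricted in $[0,1]$ otherwise. Let $O=\{j:\bq_j\notin Q\}$. For $j\notin O$, we have $y_j\geq0$ everywhere. For $j\in O$, the function $y_j$ has exactly two zeros on $S^1$ and changes sign at each. The two corresponding supporting lines meet only at $\bq_j$.

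We first find a stage with reader $r$, an input $j$ of it, and a direction $\theta^*$ interior to $J$, such that
\begin{equation}\label{eq:start}
y_j\text{ changes sign at }\theta^*\quad\text{and}\quad y_r(\theta^*)\neq0.
\end{equation}

Suppose that $J=S^1$ and that this is impossible. Then for every input $j\in O$, with reader $r$, the point $\bq_r$ lies on both supporting lines through $\bq_j$. So $\bq_r=\bq_j$ and $r\in O$. Passing from inputs to readers shows that $\bq_j=\bq_{n-1}$ for all $j\in O$. Every face $F(\theta)$ therefore contains $\mathbf 0$ or $\sum_{j\in O}\be_j$. This leaves the polygon $Q$ with at most two vertices, a contradiction.

Suppose instead that $J$ is the upper half circle. The first coordinate of $\pi$ ranges over $[0,\sqrt n/(n+1)]$ on the cube, while that of each $\bq_j$ is the larger number $1/\sqrt n$. So each $y_j$ is negative at $(1,0)$ and positive at $(-1,0)$. It has exactly one zero $\zeta_j$ in $J$, and this zero is interior to $J$. If all the $\zeta_j$ were equal, the corresponding function $f_\theta$ would vanish identically and $Q$ would lie in a line. Hence some input $j$ and its reader $r$ have $\zeta_j\neq\zeta_r$, and $\theta^*=\zeta_j$ satisfies \eqref{eq:start}.

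In both cases, choose a short open arc $U\subseteq J$ around $\theta^*$ on which $y_r$ has no zero and $y_j$ has no zero except $\theta^*$. If the stage has a second input $j'$, then $y_{j'}$ does not vanish on all of $U$. Indeed, $h$ would otherwise be linear on $U$, so $F(\theta)$ would be constant there, whereas $x_j$ switches between $0$ and $1$. By continuity, there is a $\theta_0\in U\setminus\{\theta^*\}$ at which $y_i\neq0$ for every input $i$ of the stage. Choose $\theta_1\in U$ on the other side of $\theta^*$. Then $\sigma_a=0$ on $F(\theta_0)$, and the subarc of $U$ between $\theta_0$ and $\theta_1$ is a trigger.
\end{proof}

\begin{theorem}\label{thm:seed}
There is an absolute constant $C_0$ such that, for all $n\geq3$ and $N\geq1$, there are a system in $\R^n$ and a signal $u$ with the following properties.
\begin{enumerate}
\item[(a)] Every view has $N$ pairwise disjoint swings of $u$.
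\item[(b)] We have $|u|\leq C_0N$, and the pieces of $u$ involve only variables $x_j$ with $j\geq n-3$.
\item[(c)] The indices of the variables involved in any one function of the system differ by at most $3$. Each variable is involved in at most $C_0N$ functions, and there are at most $C_0Nn$ functions in all.
\item[(d)] For each $j<n$, the functions involving $x_j$ have at most $C_0$ distinct vectors of coefficients of $x_1,\dots,x_{n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Begin with the system $x_j,1-x_j$ for the cube, and perform the stages in order. At the start of a stage with inputs $a,b$, we will have a polytope $K\subseteq[0,1]^n$, a number $\delta_b\in(0,1/5]$, and the signal
\[
s=\sigma_b/\delta_b+5\sigma_a,
\]
such that the following hold.
\begin{enumerate}
\item[(I1)] In every view, $\sigma_b\leq\delta_b$ on $F(\theta)$ whenever $\theta$ is clear for $\be_b$.
\item[(I2)] Every view has three disjoint swings of $s$, or a trigger for the current stage or a later one.
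\item[(I3)] For $j>b$, the functions involving $x_j$ are exactly $x_j$ and $1-x_j$.
\end{enumerate}
For the first stage, take $\delta_b=1/5$. Then (I1) follows from Lemma \ref{lem:two}(a),(b), and (I2) from Lemma \ref{lem:trigger}.

\emph{Multiplication.} By (I1), (I2), and Lemma \ref{lem:two}(c), every view has at least one of the following:
\begin{enumerate}
\item[(1)] a swing $I$ of $s$ that is clear for $\be_r$;
\item[(2)] an arc $I$ satisfying (T1) and (T3), with $s<3/2$ on $F(\theta_0)$;
\item[(3)] a trigger for a later stage.
\end{enumerate}
Let $G$ consist of all functions involving $x_r$. Put $M=5$ in an ordinary stage and $M=N$ in the final stage. Bend $G$ along $\varphi_M(s)$. By Lemma \ref{lem:stable}, we may choose $\delta$ so small that every view still has one of (1)--(3), and also that $\delta\varphi_M(0)<1/40$.

In cases (1) and (2), the bent list binds on $I$ by Lemma \ref{lem:two}(b). In case (1), Lemma \ref{lem:multiply} applies with $\alpha=1/4$. In case (2), the connected set $F(I)$ contains a point with $x_j=1/2$ for some input $j$. At this point $s\geq5/2$, so the lemma applies with $\alpha=3/2$. In both cases we obtain $M$ disjoint swings of the signal $u$ defined in that lemma. In the final stage, case (3) cannot occur, so we stop there and (a) holds.

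\emph{Copying.} In an ordinary stage, $G=\{x_r,1-x_r\}$ by (I3). Since $s\geq0$ on the cube, \eqref{eq:tight} gives $\sigma_r\leq\delta\varphi_M(0)<1/40$ on the faces at the endpoints of the five new swings. By Lemma \ref{lem:two}(c), at least three of them are clear for $\be_{r+1}$. So every view has a trigger for a later stage, or has three disjoint arcs clear for $\be_{r+1}$ with
\[
u<1/8\text{ on one end face},\qquad u>7/8\text{ on the other},\qquad\sigma_r<1/40\text{ on both}.
\]
Bend $\{x_{r+1},1-x_{r+1}\}$ along $(1-u)_+$, with a parameter $\delta_{r+1}\leq1/5$ so small that this alternative persists. If $\theta$ is clear for $\be_{r+1}$, then Lemma \ref{lem:two}(b) and \eqref{eq:tight} give
\[
\sigma_{r+1}/\delta_{r+1}=(1-u)_+\leq1\quad\text{on }F(\theta),
\]
where we used $u\geq0$. This is (I1) for the next stage, whose input $b$ is $r+1$. It also shows that the three arcs are swings of both $\sigma_{r+1}/\delta_{r+1}+5\sigma_r$ and $\sigma_{r+1}/\delta_{r+1}$. Hence (I2) holds whether the next stage is ordinary or final. No variable after $x_{r+1}$ has been used, so (I3) holds too.

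\emph{Size.} Each signal $s$ has at most four pieces. An ordinary stage therefore replaces the four cube functions for $x_r$ and $x_{r+1}$ by an absolutely bounded number of functions of $x_{r-2},\dots,x_{r+1}$. In the final stage, $G$ consists of boundedly many functions of $x_{n-3},\dots,x_n$. Each is replaced by at most $2(8N+2)$ functions. These differ from it only in the constant term and the coefficient of $x_n$, because $s=\sigma_n/\delta_n$ in that stage. This proves (b), (c), and (d).
\end{proof}

\section{Exponentially Many Vertices in Every Shadow}\label{sec:large}

We now alternate multiplication and copy steps, starting from the signal of Theorem \ref{thm:seed}. For Theorem \ref{thm:main}, it would suffice to use every fourth coordinate, since the lists of functions involving those coordinates are disjoint. Theorem \ref{thm:sharp} requires almost $n$ disjoint lists that bind at the same time. We obtain $k$ such lists from any $k$ coordinates by adding a small polytope.

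Let $X$ be a set of $k$ indices, and let $V=\operatorname{span}\{\be_j:j\in X\}$. Given a system, let $A=(\ell_i)$ be the sublist of functions involving a variable indexed by $X$. Write
\[
\ell_i(\by+\bz)=\beta_i(\bz)-\nu_i\tr\by\qquad(\by\in V,\ \bz\in V^\perp),
\]
and call the vectors $\nu_i\in V$ the \textbf{$X$-normals}. They positively span $V$, since $K$ is bounded. The linear hyperplanes of $V$ spanned by $X$-normals cut $V$ into a fan; for $k=1$ the only such hyperplane is $\{\mathbf 0\}$. A simple $k$-polytope $Z\subseteq V$ with $\mathbf 0$ in its relative interior is \textbf{adapted} to $X$ if
\begin{itemize}
\item its normal fan in $V$ refines this fan, and
\item the rays of its normal fan are colored with $k$ colors so that every maximal cone has one ray of each color.
\end{itemize}

\begin{lem}\label{lem:window}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] There is an adapted polytope whose number of faces is bounded in terms of $k$ and the number of distinct $X$-normals.
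\item[(b)] Let $Z$ be adapted, with $\one\tr\bv\neq0$ for all its edge directions $\bv$. For small $\delta>0$, a system for $K+\delta Z$ is obtained by replacing $A$ with a list $A'$ such that:
\begin{itemize}
\item $|A'|$ is bounded in terms of $|A|$ and the number of faces of $Z$;
\item each member of $A'$ is a constant plus a linear combination of members of $A$;
\item $A'$ contains disjoint sublists $G_1,\dots,G_k$ that, in every view of $K+\delta Z$, all bind at every direction that is clear for all edge directions of $Z$.
\end{itemize}
\end{enumerate}
\end{lem}

\begin{proof}
Since the $X$-normals span $V$, the fan of the hyperplanes they span is the normal fan of a $k$-dimensional zonotope. Truncate its proper faces in order of increasing dimension. Each sufficiently shallow truncation performs a stellar subdivision of the normal fan, and the final fan is a barycentric subdivision of the original one (see \cite{EwaldShephard} for the polar construction). Color each ray by the dimension of the original cone whose relative interior it meets. After a translation, this proves (a).

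For (b), let $R(\bz)=\{\by\in V:\nu_i\tr\by\leq\beta_i(\bz)\text{ for all }i\}$. The functions outside $A$ depend only on $\bz$. Thus $\by+\bz\in K+\delta Z$ exactly when these functions are nonnegative, $R(\bz)$ is nonempty, and $\by\in R(\bz)+\delta Z$.

Each edge of a nonempty $R(\bz)$ is orthogonal to a hyperplane spanned by $X$-normals. So the normal fan of $Z$ refines that of $R(\bz)$, and $R(\bz)+\delta Z$ has the same normal fan as $Z$. It is therefore defined by the inequalities
\begin{equation}\label{eq:fiber}
\nu\tr\by\leq\max_{\by'\in R(\bz)}\nu\tr\by'+\delta h_Z(\nu),
\end{equation}
where $\nu$ runs over generators of the rays of this fan and $h_Z(\nu)=\max_{\by'\in Z}\nu\tr\by'>0$.

Put $\Lambda_\nu=\{\lambda\geq0:\sum_i\lambda_i\nu_i=\nu\}$. By Farkas' lemma, $R(\bz)$ is nonempty exactly when $\sum_i\lambda_i\beta_i(\bz)\geq0$ for a generator $\lambda$ of each extreme ray of $\Lambda_{\mathbf 0}$. In that case, linear programming duality shows that the maximum in \eqref{eq:fiber} is the minimum of $\sum_i\lambda_i\beta_i(\bz)$ over the vertices of $\Lambda_\nu$. We may therefore let $A'$ consist of
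\[
\sum_i\lambda_i\ell_i\quad\text{for each extreme ray of }\Lambda_{\mathbf 0},\qquad
\sum_i\lambda_i\ell_i+\delta h_Z(\nu)\quad\text{for each $\nu$ and each vertex of }\Lambda_\nu.
\]
All these functions are positive on the interior of $K$, and $K+\delta Z\subseteq H$ for small $\delta$, so we obtain a system. The vertices and extreme rays in question are determined by their supports, so each of these polyhedra contributes at most $2^{|A|}$ functions. Let $G_j$ consist of the functions of the second type for which $\nu$ has color $j$.

Suppose that $\theta$ is clear for all edge directions of $Z$. The linear part of $-f_\theta$, restricted to $V$, is nonconstant on every edge of $Z$. It therefore lies in the interior of a maximal normal cone, generated by vectors $\nu^1,\dots,\nu^k$ with $\nu^j$ of color $j$. Let $\bx=\by+\bz\in F(\theta)$. Then $\by$ is the vertex of $R(\bz)+\delta Z$ with this normal cone, so the functions belonging to all other rays $\nu$ are positive at $\bx$.

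Given $j$, choose $\bv\in V$ with $(\nu^j)\tr\bv=1$ and $(\nu^i)\tr\bv=0$ for $i\neq j$. A short step from $\bx$ along $\bv$ makes $f_\theta$ negative. Every function outside $G_j$ is either constant along $\bv$ or positive at $\bx$, so it stays nonnegative. Hence $G_j$ binds at $\theta$.
\end{proof}

Both theorems of the introduction are special cases of the following one.

\begin{theorem}\label{thm:general}
For each integer $k\geq1$, there is a constant $C(k)$ with the following property. Let $n\geq\max(3,k+1)$ and $M\geq1$ be integers, and put $g=k\lfloor(n+2)/(k+3)\rfloor$. Then there is a simple $n$-polytope $P$ with at most $C(k)Mn$ facets for which every shadow has at least $M^{\lceil g/2\rceil}$ vertices. Moreover, $\one$ is nonconstant on each edge of $P$, and every coherent $\one$-monotone path has length at least $M^{\lceil g/2\rceil}$.
\end{theorem}

\begin{proof}
Let $p=\lfloor(n+2)/(k+3)\rfloor$, and define blocks of indices
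\[
X_i=\{n-k,\dots,n-1\}-(i-1)(k+3),\qquad i=1,\dots,p.
\]
These lie in $\{1,\dots,n-1\}$, and indices in different blocks differ by at least $4$. By Theorem \ref{thm:seed}(d), the system of that theorem has at most $kC_0$ distinct $X_i$-normals, \emph{whatever the value of $N$}. Lemma \ref{lem:window}(a) thus gives a bound $E=E(k)$ on the number of faces of an adapted polytope before $N$ is chosen. Apply Theorem \ref{thm:seed} with $N=4E$, and choose polytopes $Z_i$ adapted to $X_i$ with at most $E$ faces each.

Apply one generic diagonal linear map, close to the identity, to $K$ with its system and to all the $Z_i$. Leave the signal $u$ unchanged. Then $\one\tr\bv\neq0$ for every edge direction $\bv$ of every $Z_i$. The $Z_i$ remain adapted, and each function involves the same variables as before. By Lemma \ref{lem:stable}(a), every view still has $4E$ disjoint swings of $u$.

\emph{The steps.} We process $X_1,\dots,X_p$ in order, performing $k$ steps for each block. Number all the steps $t=1,\dots,g$. Step $t$ produces a signal $s_t$ from $s_{t-1}$, where $s_0=u$. We maintain that, after step $t$, the number of pairwise disjoint swings of $s_t$ in every view is at least
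\begin{equation}\label{eq:count}
4EM^{t/2}\quad\text{if $t$ is even},\qquad 6EM^{(t+1)/2}\quad\text{if $t$ is odd}.
\end{equation}
We also maintain that, when $X_i$ is reached, the functions involving variables of $X_i$ are the same as before the first step. In particular, $Z_i$ is still adapted.

At the start of block $X_i$, replace $K$ by $K+\delta Z_i$ as in Lemma \ref{lem:window}(b). By Lemma \ref{lem:stable}(a), the count \eqref{eq:count} persists for small $\delta$. In each view, discard the swings that fail to be clear for some edge direction of $Z_i$. By Lemma \ref{lem:two}(c), at most $2E$ are discarded. All of $G_1,\dots,G_k$ bind on the remaining swings.

The $k$ steps of the block bend $G_1,\dots,G_k$ in turn. Each time, Lemma \ref{lem:stable}(b) lets us choose the parameter so small that every view retains the guaranteed number of disjoint swings of the current signal on which the current list and all later lists bind.
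\begin{itemize}
\item If $t$ is odd, bend the current list along $\varphi_{3M}(s_{t-1})$, and let $s_t$ be the signal given by Lemma \ref{lem:multiply}. Even if swings have just been discarded, at least $2EM^{(t-1)/2}$ are available. Each contains $3M$ disjoint swings of $s_t$.
\item If $t$ is even, perform a copy step: bend the current list along $(1-s_{t-1})_+$, and put $s_t=\sigma/\delta$. At least $4EM^{t/2}$ swings are available, and each is a swing of $s_t$.
\end{itemize}
In both cases the new swings lie inside old ones, so the later lists of the block bind on them. This proves \eqref{eq:count}.

By Theorem \ref{thm:seed}(b),(c) and induction, every function and signal created while processing $X_1,\dots,X_i$ involves only variables with index at least $\min X_i-3$. None of these belongs to a later block. Also, no function of the initial system involves variables from two blocks. So the functions involving later blocks are unchanged, as required.

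\emph{Size.} At the start of each block, $|A|\leq4kC_0E$. Hence there is a number $B=B(k)$ bounding $|s_0|$ and the sizes of all the lists $A'$. For even $t$, we have $|s_t|\leq B$. An odd step therefore creates at most $(24M+2)B^2$ functions, and its signal has at most that many pieces. An even step creates at most $B((24M+2)B^2+1)$ functions. There are fewer than $n$ blocks and fewer than $n$ steps, and the initial system has at most $4C_0En$ functions. So the final system has at most $C(k)Mn$ functions.

\emph{Conclusion.} Perturb the constant terms slightly to make $K$ simple. Then apply a generic diagonal map close to the identity, so that no edge of $K$ is orthogonal to $\one$. By Lemma \ref{lem:stable}(a), every view still has at least $M^{\lceil g/2\rceil}$ disjoint swings of $s_g$. Put $P=T(K)$, a simple polytope with at most $C(k)Mn$ facets. For each view $(\rho,J)$, the polygon $\rho P$ has at least $M^{\lceil g/2\rceil}$ edge normals in $J$. The views with $J=S^1$ give the statement about shadows.

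Since $\one\tr T(\bx)=1-1/D(\bx)$, the objective $\one$ is nonconstant on each edge of $P$. Consider the coherent $\one$-monotone path selected by a vector $\bw$. Adding a multiple of $\one$ to $\bw$ and scaling by a positive number do not change the path, so we may assume that $\bw$ is a unit vector orthogonal to $\one$. Let $\rho$ have rows $\one\tr/\sqrt n$ and $\bw\tr$, and let $J$ be the upper half circle. The endpoints of $J$ are not edge normals of $\rho P$, because $\one$ has a unique maximizer and a unique minimizer on $P$. So the edge normals in $J$ all belong to upper edges, and the path has length at least $M^{\lceil g/2\rceil}$.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}]
For Theorem \ref{thm:main}, take $k=1$ and $M=2^9$. Then $g=\lfloor(n+2)/4\rfloor$, and
\[
\lceil g/2\rceil\geq\max\bigl(1,(n-1)/8\bigr)\geq n/9.
\]
Hence $M^{\lceil g/2\rceil}\geq2^n$, and we may take $C=2^9C(1)$.

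For Theorem \ref{thm:sharp}, take $M=\lfloor m/(C(k)n)\rfloor$. When $m\geq C(k)n$, this is a positive integer and is at least $m/(2C(k)n)$. In part (i), let $k=n-1$. Then $g=n-1$ and $\lceil g/2\rceil=\lfloor n/2\rfloor$. In part (ii), choose $k$ with $k/(k+3)\geq1-\varepsilon$, and set $C_\varepsilon=\max(2C(k),k/\varepsilon)$. For $n\geq C_\varepsilon$, we have $n>2k$ and $g\geq(1-\varepsilon)n-k\geq(1-2\varepsilon)n$, which gives the stated bound.
\end{proof}

The parameters of the construction are chosen one after another by compactness. The proof therefore gives no polynomial bound on the encoding length of the inequalities, which leaves the following question.

\begin{op}
Are there polytopes as in Theorem \ref{thm:main} whose defining inequalities have bit size polynomial in $n$?
\end{op}

For an arbitrary generic objective, Theorem \ref{thm:main}(i) shows that at least one of the two sides of each shadow is long. We control both sides only for the particular objective in part (ii), because Lemma \ref{lem:trigger} does not provide a trigger in every half circle.

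\begin{op}
Are there $n$-polytopes with polynomially many facets on which every coherent monotone path, for every generic objective, has length exponential in $n$?
\end{op}

\end{document}
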